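# Gossip Is Universal for Private Summation: Optimal PPSC Algorithms on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Privacy-Preserving-Summation-Consistent (PPSC) gossip algorithm of Liu, Wu, Manchester and Shi, each node stores a single number, and each step passes one masked packet between neighbors. We show that this simple rule can replace a general summation protocol at constant overhead. Take any connected network with positive link prices, and any error-free protocol that publishes the sum of the inputs, has a fixed message pattern, and uses no pre-shared keys. Then there is a PPSC gossip schedule, costing at most an absolute constant times as much, with the following property for all $k$ at once. The partial sums exposed by $k$ non-adaptive taps on its node states and packets can be obtained from $k$ inputs and packets of the given protocol. Beyond these sums, the gossip reveals nothing over finite groups and is differentially private over the reals. As a consequence, we determine on every network, up to an absolute constant, the gossip cost of ensuring that any $k<\tau\le n/2$ taps expose at most $k$ nodes. For randomized gossip with suitable link probabilities, an overhead of order $\log n$ suffices and is in general necessary.

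## 1 Introduction

Sums of locally held values underlie average consensus, network equation solvers and distributed optimization. Gossip algorithms are a natural way to compute them, since a node keeps one state and talks to one neighbor at a time [4]. The states, however, carry information about the local data. This has led to consensus algorithms with injected noise [5, 6] and with masks that cancel over the network [7].

Liu, Wu, Manchester and Shi [1, 2] isolated the masking stage as the PPSC mechanism, which scrambles the inputs while keeping their sum. They realized it with $n-1$ gossip steps on a spanning tree and studied eavesdroppers who see the output. They pointed out that privacy can be lost to an eavesdropper who sees intermediate states and packets. They also asked for optimal network structures, and for the fundamental limits between privacy and efficiency. The follow-up [3] likewise assumes that the gossip stage is unobserved.

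We study these questions for an eavesdropper who sees the output and also taps some states and packets. The taps may be chosen with full knowledge of the schedule, but are fixed before the run. We compare gossip with all error-free protocols that publish the sum, have a fixed message pattern and use no pre-shared keys. These may be nonlinear and may use unlimited memory, packets of unlimited length and free public announcements. The results are as follows.

- **Universality.** On every connected network, each such protocol can be replaced by a gossip schedule whose cost is larger by at most an absolute constant factor. For every $k$, the partial sums exposed by $k$ taps on the gossip are also exposed by $k$ taps on the original protocol.
- **The privacy–communication trade-off.** Let $\tau\le n/2$. The least cost of a gossip schedule in which any $k<\tau$ taps expose at most $k$ nodes is within an absolute constant of an explicit network design optimum. With unit prices, it has order $n\tau^{1/q}$ on tori of fixed dimension $q$ and order $n$ on expanders.
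- **Randomized gossip.** To replace a protocol with $m$ packets, $O(m\log n)$ independent steps sampled from its links suffice with high probability. The logarithm cannot be removed in general.

The comparison favors the competing protocol. Its internal states are assumed to be perfectly protected, whereas every gossip state can be tapped. Thus protected local memory, nonlinear processing and long messages together save at most a constant factor in communication.

Section 2 sets up the model. Section 3 treats deterministic gossip and discusses earlier work. Section 4 treats randomized gossip, and Section 5 concludes. The proofs for Section 3 are in the appendices.

## 2 Preliminaries

### 2.1 Summation Protocols

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes. Each link has a positive price, and $d$ denotes the resulting shortest-path metric. Node $i$ holds an input $\beta_i\in\mathbb A$, where $\mathbb A$ is $\mathbb R$ or a nontrivial finite abelian group. Write $\beta(S)=\sum_{i\in S}\beta_i$.

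**Definition 1.** A *summation protocol* is a finite sequence of messages whose senders, recipients and order are fixed in advance, such that:

1. Each message is either a *packet*, sent privately along a link, or an *announcement*, heard by all nodes and by the eavesdropper.
2. Each message is a function of the sender's input, its own random seed, and the messages it has received or heard. The seeds are independent.
3. For all inputs and seeds, the announcements determine $\beta(V)$.

The *cost* of the protocol is the total price of its packets. Its *pattern* $z$ records the number $z_e$ of packets on each link $e$.

A PPSC mechanism of this form becomes a summation protocol once its outputs $\beta_i^\sharp$ are announced, because $\sum_i\beta_i^\sharp=\beta(V)$.

### 2.2 Graph Theory Preliminaries

A *weight* $w$ assigns a nonnegative number to each unordered pair of distinct nodes. Put $\|w\|=\sum_{\{u,v\}}w_{uv}d(u,v)$. For $S\subseteq V$, let $w(\partial S)$ be the total weight of pairs with exactly one end in $S$.

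A *coloring* is a map $c:V\to\mathbb N$. It *splits* a pair whose ends have different colors, and $w(\partial c)$ is the total weight of the split pairs. Its *class sums* are the values $\beta(c^{-1}(a))$, $a\in\mathbb N$. Let $\operatorname{dist}(c,c')$ be the number of nodes at which $c$ and $c'$ differ.

A *schedule* is a sequence $\Sigma=(e_1,\dots,e_T)$ of links, and its cost is their total price. Its *space-time graph* has vertices $(v,t)$ for $v\in V$ and $0\le t\le T$. For each $t\ge1$, it joins $(v,t-1)$ to $(v,t)$ for all $v$, and it joins $(i,t)$ to $(j,t)$, where $e_t=\{i,j\}$.

A *history* is a coloring of the space-time graph, that is, a sequence of colorings $c_0,\dots,c_T$. Its *defects* are the edges whose ends have different colors. They are of two kinds:

- *changes*, where $c_{t-1}(v)\ne c_t(v)$;
- *split steps*, where $c_t$ splits $e_t$.

A coloring $c$ is *visited* by the history if $c(v)\in\{c_0(v),\dots,c_T(v)\}$ for every $v$.

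Unless a dependence is stated, $O(\cdot)$ hides absolute constants.

## 3 Deterministic PPSC Gossiping

### 3.1 The Algorithm

We use the update rule of [2] on an arbitrary schedule. The orientation of each step may be chosen freely.

> **PPSC Gossip Algorithm.** Start from $x_i(0)=\beta_i$. For $t=1,\dots,T$, with $e_t$ oriented from $i$ to $j$:
>
> 1. Node $i$ draws $\gamma_t$ and sends $\omega_t=x_i(t-1)-\gamma_t$ to $j$.
> 2. The new states are $x_i(t)=\gamma_t$ and $x_j(t)=x_j(t-1)+\omega_t$. All other states are kept.
>
> The output $\beta^\sharp=x(T)$ is announced.

The $\gamma_t$ are independent. They are uniform if $\mathbb A$ is finite, and Laplace with scale $\sigma$ if $\mathbb A=\mathbb R$.

### 3.2 Privacy Against Taps

A *tap* on the gossip algorithm is one variable $x_i(t)$ or $\omega_t$. This includes the inputs and the noises, which are themselves states. The *view* of a fixed set $J$ of taps consists of the tapped values and $\beta^\sharp$.

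**Theorem 1.** *For every schedule and every set $J$ of taps, there is a history $c_0,\dots,c_T$ with at most $|J|$ defects such that the following hold.*

1. *The view determines the class sums of $c_0$.*
2. *Let $\beta$ and $\beta'$ have the same class sums for $c_0$. If $\mathbb A$ is finite, their views are identically distributed. If $\mathbb A=\mathbb R$, then for every measurable set $R$,*
$$\Pr(\mathrm{view}\in R\mid\beta)\le \exp\Big(\frac{T\|\beta-\beta'\|_1}{2\sigma}\Big)\Pr(\mathrm{view}\in R\mid\beta').$$

We call the class sums of $c_0$ the sums *exposed* by $J$. Over the reals, a transfer of size at most $\delta$ between two nodes of one class is hidden with $\epsilon$-differential privacy when $\sigma\ge T\delta/\epsilon$.

The next theorem identifies what no protocol can hide.

**Theorem 2.** *Let $\Pi$ be a summation protocol with pattern $z$, and let $c_0,c$ be colorings. There is a set of $\operatorname{dist}(c,c_0)+z(\partial c)$ inputs and packets which, together with the announcements, determine the class sums of $c_0$.*

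### 3.3 Universality

**Definition 2.** A schedule *emulates* a summation protocol $\Pi$ if, for every set $J$ of taps on the gossip, the exposed sums are determined by the announcements of $\Pi$ and some set of at most $|J|$ of its inputs and packets.

For finite $\mathbb A$, Theorem 1 shows that an eavesdropper on $\Pi$ can then sample the entire gossip view exactly, using no more taps.

Say that a schedule *covers* an integer weight $z$ if every history with $k$ defects admits a coloring $c$ with

$$\operatorname{dist}(c,c_0)+z(\partial c)\le k. \tag{1}$$

By Theorems 1 and 2, such a schedule emulates every protocol with pattern $z$. The following is the main result.

**Theorem 3.** *There is an absolute constant $C$ such that, on every connected network with positive link prices, every integer weight $z$ is covered by a schedule of cost at most $C\|z\|$. In particular, every summation protocol of cost $W$ is emulated by a PPSC gossip schedule of cost at most $CW$.*

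The schedule depends only on the priced network and on $z$. One schedule serves all $k$ and all groups $\mathbb A$.

The main obstacle is that (1) has no slack. A node that changes color once contributes one defect, and it may also contribute one to $\operatorname{dist}(c,c_0)$. Nothing is then left to pay for $z(\partial c)$. The proof shows that a history with many late changes must either have spare defects or contain a large set of nodes whose initial colors can be restored cheaply. It forces this by running gossip on successively coarser networks, whose costs decrease geometrically.

**Remark 1.** Theorem 3 bounds the total cost. The schedule may use links of $G$ that $\Pi$ does not use, and it may need more parallel rounds. The constant is large, and we do not claim a polynomial-time construction. Section 4 gives an easily sampled schedule with logarithmic overhead.

### 3.4 Privacy vs Communication Trade-off

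An eavesdropper with $k$ taps can always read $k$ inputs. The ideal guarantee is that all remaining nodes stay hidden behind their common sum.

**Definition 3.** Let $1\le\tau\le n/2$ be an integer. A protocol is *$\tau$-lossless* if, for any $k<\tau$ taps, there is a set $X$ of at most $k$ nodes such that the view determines no $\beta(S)$ for which $S$ separates two nodes of $V\setminus X$.

For a general summation protocol, taps are restricted to inputs and packets, and the view includes the announcements. For a gossip schedule, all states can be tapped as well. Define

$$\Lambda_\tau(G)=\min\Big\{\sum_{e\in E}\mathrm{price}(e)\,z_e:\ z\in\mathbb Z_{\ge0}^E,\ \ z(\partial S)\ge\min\{|S|,\,n-|S|,\,\tau\}\ \text{ for all }S\subseteq V\Big\}.$$

**Theorem 4.** *The least cost of a $\tau$-lossless summation protocol is $\Lambda_\tau(G)$. The least cost of a $\tau$-lossless gossip schedule lies between $\Lambda_\tau(G)$ and $C\Lambda_\tau(G)$. The upper bound is attained with the guarantee of Theorem 1(2) for all pairs of inputs that agree on $X$ and have the same total.*

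### 3.5 Examples

**Example 1.** The quantity $\Lambda_1(G)$ is the price of a minimum spanning tree. The algorithm of [2], run on such a tree, is therefore the first point of the trade-off. With unit prices, further values are as follows.

| Network | $\Lambda_\tau(G)$ |
|---|---|
| Ring | $\Theta(n\tau)$ |
| Torus of fixed dimension $q$ with equal sides | $\Theta_q(n\tau^{1/q})$ |
| Hypercube, $\tau=n/2$ | $\frac n2\log_2n$ |
| Expander with fixed degree and expansion bounds | $\Theta(n)$ |

For the torus, take the $n$ translates of a box of side $b=\lfloor\tau^{1/q}\rfloor$. Each needs $b^q$ packets on its boundary, and a link lies on at most $2b^{q-1}$ of these boundaries. Hence $\Lambda_\tau\ge nb/2$. Conversely, a set of $s\le n/2$ nodes has $\Omega_q(s^{1-1/q})$ boundary links [23], so $O_q(\tau^{1/q})$ packets per link suffice.

In the hypercube, the coordinate cuts are disjoint and each needs $n/2$ packets. One packet per link suffices because the edge expansion is one. On an expander, a constant number of packets per link suffices.

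**Example 2.** Replaying a pattern for a few parallel rounds does not prove Theorem 3. Consider a schedule made of $R$ matchings, and fix a node $v$. Let $I$ be the set of nodes from which a time-ordered chain of steps leads to $v$, including $v$ itself. Then $|I|\le2^R$.

Tap each $u\in I\setminus\{v\}$ just after its last step in such a chain. These $|I|-1$ values and $\beta_v^\sharp$ add up to $\beta(I)$. If $|I|\le\tau$, this violates Definition 3. Every $\tau$-lossless schedule thus needs more than $\log_2\tau$ rounds. On an expander, Theorem 4 nevertheless uses only a constant number of steps per node on average.

### 3.6 Discussions

Earlier limits for private summation mostly concern coalitions of nodes. Chor and Kushilevitz [8] determined the number of messages on the complete graph. Gupta, Katz and Chopra [7] proved privacy of pairwise masking against coalitions that are not vertex cuts. Recent work determines communication and randomness rates [9, 10]. In those models, computations inside honest nodes are unobserved.

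Tapping intermediate values is the probing model of Ishai, Sahai and Wagner [11], and Definition 2 is in the spirit of leakage tolerance [12]. In that literature, a PPSC mechanism corresponds to a *refreshing* of additive shares. Known constructions include a recursive one with $O(n\log n)$ operations [13] and one based on expanders [14]. There the designer chooses which shares interact, with no network prices. Theorem 3 applies to every network and every competing pattern, keeps one state per node, and loses nothing in the number of taps. We know of no earlier result of this kind.

Theorems 1 and 2 adapt known ideas: the leakage diagrams of [15] and the cut-and-paste argument of communication complexity. The new content lies in Theorems 3–5. The recursion behind Theorem 3 is modeled on that of superconcentrators [16]. Its tools are matrix discrepancy [17], applied to network design in [18], random metric partitions [19], greedy ball selection [20], and label rounding [21].

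## 4 Randomized PPSC Gossiping

Let $z$ be a pattern with $m=\sum_ez_e\ge1$ packets. At each step, independently select link $e$ with probability $z_e/m$ and perform the gossip update on it. The eavesdropper may choose the taps after seeing the entire sampled schedule.

**Theorem 5.** *If $T\ge300\,m\ln n$, then with probability at least $1-n^{-2}$ the sampled schedule covers $z$, and hence emulates every summation protocol with pattern $z$. Conversely, there is a family of protocols for which, for any fixed $\eta>0$, emulation fails with probability tending to one when $T\le(1-\eta)m\ln n$.*

*Proof.* For the converse, take the algorithm of [2] on a star, so that $m=n-1$. Without taps it exposes only the total. By the coupon collector bound, the sampled schedule misses a leaf with probability tending to one. That leaf announces its input.

For the first statement, (1) can be checked separately on each connected component of the support of $z$. Fix one component, and suppose a history on it with $k$ defects violates (1) for every $c$. A constant coloring shows that $k<n$. Merging the colors absent from $c_0$ into a color of $c_0$ adds no defects, so we may take all colors in $\{1,\dots,n\}$.

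*A normal form.* Put $c_{T+1}=c_T$. For $t=T-1,\dots,1$ in turn, overwrite $c_t$ by $c_{t+1}$ outside $e_t$. Do so on $e_t$ too, unless $c_{t+1}$ splits $e_t$ and $c_t$ does not. This does not increase the number of changes or of split steps, and it preserves $c_0$, so the violation persists. Now $c_t=c_{t+1}$ apart from that exceptional case, in which the two differ only on $e_t$.

Let $j_t$ count the split steps at times at least $t$ and the changes at times greater than $t$. Since $\operatorname{dist}(c_t,c_0)\le k-j_t$, the violation gives

$$z(\partial c_t)>j_t. \tag{2}$$

Let $x=\min_{1\le t\le T}z(\partial c_t)\ge1$. By (2), $c_T$ is within distance $x$ of a coloring that splits weight at most $x$. Let $\mathcal C_x$ be the family of all colorings with this property. On a fixed rooted spanning tree, a coloring that splits weight at most $x$ is specified by the root color and $x$ node–color pairs. Thus $|\mathcal C_x|\le n\cdot n^{2x}\cdot n^{2x}\le n^{5x}$.

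*A backward exploration.* Given $\hat c_{T+1}\in\mathcal C_x$ and a word in three letters, define $\hat c_T,\dots,\hat c_1$ as follows. If $\hat c_{t+1}$ does not split $e_t$, put $\hat c_t=\hat c_{t+1}$. Otherwise, call step $t$ a *hit* and apply the next letter:

- *keep*: change nothing;
- *renew*: give both ends of $e_t$ one new color, larger than $n$ and all colors used so far;
- *merge*: replace the larger of the two colors on $e_t$ by the smaller one everywhere.

For our history, start from $c_T$. At a hit, choose merge if $c_{t+1}$ does not split $e_t$, keep if both $c_{t+1}$ and $c_t$ split it, and renew otherwise. By induction, $\hat c_t$ refines $c_t$, and it agrees with $c_t$ wherever its value is at most $n$.

Each merge therefore removes a color created by a renew. Each keep or renew accounts for a distinct defect. So the number $N_t$ of hits at times at least $t$ satisfies $N_t\le2j_t<2n$. By (2),

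$$z(\partial\hat c_t)\ge\max\{x,N_t/2\}. \tag{3}$$

*The union bound.* Put step $t$ in stage $i\ge0$ if $(2^i-1)x\le N_{t+1}<(2^{i+1}-1)x$. There are at most $3\log_2n$ stages, and stage $i$ has at most $2^ix$ hits. The numbers
$$D_i=\lceil32m+2^{6-i}m\ln n\rceil$$
sum over these stages to less than $T$. Hence some stage $i$ has at least $D_i$ steps. By (3), throughout that stage
$$p_t:=z(\partial\hat c_{t+1})/m\ge2^ix/(4m).$$

Now fix $x$, $i$, a member of $\mathcal C_x$, and the first $2^{i+1}x$ letters. Reveal the schedule backward. Step $t$ is a hit with conditional probability $p_t$, so the running product of $2^{-\mathbf 1[\text{hit}]}e^{p_t/2}$ over stage $i$ is a supermartingale. A long stage of the kind just found therefore has probability at most
$$2^{2^ix}\exp\big(-D_i2^ix/(8m)\big)\le(2e^{-4})^{2^ix}n^{-8x}.$$
Summing over all choices gives
$$\sum_{x\ge1}\sum_{i\ge0}n^{-3x}(18e^{-4})^{2^ix}\le n^{-3},$$
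because $18e^{-4}<1/3$. There are at most $n$ components. $\square$

## 5 Conclusions

Against non-adaptive taps, PPSC gossip matches every protocol of Definition 1 with a constant factor more communication. Up to that factor, designing a private gossip algorithm reduces to choosing a static multigraph with large enough cuts. Independent sampling from that multigraph has logarithmic overhead, which is tight in general. It remains open whether constant overhead can be achieved on every link separately, and whether the deterministic schedule can be found efficiently with a small constant.

## Appendices

### A. Key Lemmas

In this appendix, $(V,d)$ is any finite metric space. A schedule may use any pair $e=\{u,v\}$, at cost $d_e=d(u,v)$. Appendix D converts such schedules into schedules on links.

We identify a two-color history with a sequence of sets $S_0,\dots,S_T$. A change into the set is an *entry*, and a change out of it is an *exit*.

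We use the following result of Kyng, Luh and Song [17, Theorem 1.4]. For vectors $\mathbf u_e$ and independent finitely supported real random variables $\zeta_e$, some outcome satisfies

$$\Big\|\sum_e(\zeta_e-\mathbb E\zeta_e)\mathbf u_e\mathbf u_e^\top\Big\|\le4\Big\|\sum_e\operatorname{Var}(\zeta_e)\,(\mathbf u_e\mathbf u_e^\top)^2\Big\|^{1/2}, \tag{4}$$

where the norm is the operator norm.

**Lemma 1 (Rounding).** *Let $w$ be a weight. Put $\theta=0$ if $w$ is integer and $\theta=1$ otherwise. There is an integer weight $z$ with $\|z\|=O(\|w\|)$, whose support can be oriented with out-degrees $O(1)$, such that*
$$w(\partial Y)\le z(\partial Y)+2\theta|Y|\qquad\text{for all }Y\subseteq V.$$

*Proof.* Assume $W=\|w\|>0$. Discard the pairs with $d_e>W$. Their total weight is less than one, and it is zero if $w$ is integer. They therefore contribute at most $\theta|Y|$ to $w(\partial Y)$.

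Let $L=\sum_ew_e\mathbf b_e\mathbf b_e^\top$ be the Laplacian of the remaining support, where $\mathbf b_e$ is a signed incidence vector. Using the pseudoinverse when $\theta=0$, put
$$\mathbf a_e=\sqrt{w_e}\,(L+\theta I)^{-1/2}\mathbf b_e,\qquad \lambda_e=\|\mathbf a_e\|^2,\qquad \ell_e=\lambda_e+w_ed_e/W.$$
Then $\sum_e\mathbf a_e\mathbf a_e^\top\preceq I$. If $\theta=0$, we have $\lambda_e\le1\le w_e$. If $\theta=1$, we have $\lambda_e\le2w_e$. In both cases $\ell_e\le3w_e$.

For $X\subseteq V$, the matrix $\sum_{e\subseteq X}\mathbf a_e\mathbf a_e^\top$ has rank at most $|X|$, so $\sum_{e\subseteq X}\lambda_e\le|X|$. Some node of $X$ thus has total incident $\lambda$ at most $2$ within $X$. Repeatedly remove such a node, orienting its remaining pairs away from it. The sum of $\ell_e$ over the pairs leaving any node is then at most $3$.

Let $\mathbf e_v$ denote a standard basis vector, and form the concatenated vectors
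$$\mathbf u_e=\big(\mathbf a_e,\ \sqrt{\ell_e}\,\mathbf e_{\mathrm{tail}(e)},\ \sqrt{w_ed_e/W}\big).$$
They satisfy $\|\mathbf u_e\|^2=2\ell_e$ and $\|\sum_e\mathbf u_e\mathbf u_e^\top\|\le1+3+1=5$.

Put $p_e=\min\{1,640\ell_e\}$. Let $\zeta_e$ be $1/p_e$ with probability $p_e$, and zero otherwise. Then $\operatorname{Var}(\zeta_e)\|\mathbf u_e\|^2\le2/640$, so the right side of (4) is at most $1/2$. Fix an outcome satisfying (4). Let $w'_e=\zeta_ew_e$, with Laplacian $L'$. The three diagonal blocks give
$$L\preceq2L'+\theta I,\qquad \sum_{e:\,\mathrm{tail}(e)=v}\zeta_e\ell_e\le\tfrac72,\qquad \|w'\|\le\tfrac32W.$$

Each retained pair has $\zeta_e\ell_e\ge1/640$. This bounds the out-degrees, and it gives $w'_e\ge1/1920$. Hence $z_e=\lceil2w'_e\rceil$ satisfies $\|z\|=O(W)$. Evaluating the first inequality on the indicator vector of $Y$ completes the proof. $\square$

**Lemma 2 (Smoothing).** *For every weight $w$ there is a schedule $\mathrm{Sm}(w)$ of cost $O(\|w\|)$ such that, for every history on it with $k$ defects:*

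1. *if $w$ is integer, some visited coloring $c$ has $w(\partial c)\le k$;*
2. *if the history is a sequence of sets $S_t$, some $Y$ with $\bigcap_tS_t\subseteq Y\subseteq\bigcup_tS_t$ has $w(\partial Y)\le k+2|Y|$.*

*Proof.* Take $z$ and its orientation from Lemma 1. The weight split by a coloring is half the sum of the boundary weights of its classes. Both claims therefore follow if we find a visited coloring with $z(\partial c)\le k$.

*Sweeps.* We place the steps at distinct times in $(0,1)$. A *sweep* $(h;K)$ of integer rate $\rho$ divides this interval into $\rho|K|$ equal slots. Each slot contains one step between the hub $h$ and a member of $K$, taken in cyclic order. A step between $h$ and itself is skipped. The schedule will be a union of sweeps, ordered by time.

Regard $c_t$ as the coloring in force from step $t$ until the next step. Let $y_v$ be the probability vector of the color of $v$ at a uniformly random time. Let $m_v$ be the number of changes of $v$. The *value* of the sweep is
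$$\rho\Big\|\sum_{a\in K}(y_h-y_a)\Big\|_1\le2\Big(\#\{\text{split steps of the sweep}\}+m_h+\sum_{a\in K}m_a\Big). \tag{5}$$

To prove the inequality, sum over the slots the difference between the color indicator vectors of the two participants. This sum has norm at most twice the number of split steps. The hub is sampled once in each of $\rho|K|$ equal intervals, so its samples add up to $\rho|K|y_h$ within error $2m_h$. Each $a\in K$ is sampled once in each of $\rho$ equal intervals, so its samples add up to $\rho y_a$ within error $2m_a$.

*The construction.* For each node $v$, divide its in-neighbors $u$ into classes according to the integer $j$ with $2^{j-1}<d(u,v)\le2^j$. For a class $K$, put
$$Z_K=\sum_{u\in K}z_{uv},\qquad \rho=\lceil Z_K/|K|\rceil.$$
Then $Z_K\le\rho|K|\le2Z_K$. Include the following sweeps of rate $\rho$.

- **(a)** Take a multigraph on $K$ of degree $O(1)$ in which each set $S$ has at least $\min\{|S|,|K\setminus S|\}$ boundary edges. Such expanders exist in every size (see [22]). Include $(a;\{b\})$ for each edge $\{a,b\}$.
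- **(b)** For each $u\in K$, include $(u;K_u)$, where $K_u\subseteq K$ has size $\lceil z_{uv}/\rho\rceil$. These sizes sum to at most $2|K|$. Choose the sets consecutively in a cyclic order, so that each node lies in at most two of them.
- **(c)** Fix a hub $h_K\in K$ and include $(h_K;K)$.

Finally, list the classes of $v$ as $K^1,K^2,\dots$ in order of increasing distance, with hubs $h_1,h_2,\dots$, and put $h_0=v$.

- **(d)** For each $i\ge1$, include $(h_i;\{h_{i-1}\})$ at rate $\sum_{l\ge i}Z_{K^l}$.

For a class with exponent $j$, sweeps (a)–(c) cost $O(2^jZ_K)$. Its contribution to (d) is a geometric sum of the same order. The total cost is therefore $O(\|z\|)$. Since the out-degrees are bounded, each node takes part in $O(1)$ sweeps. By (5), the values of all sweeps add up to $O(k)$.

*Comparison with $z$.* Let $\bar y$ be the mean of $y_a$ over a class $K$. Integrating the expansion inequality over the level sets of each coordinate gives
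$$\sum_{a\in K}\|y_a-\bar y\|_1\le\frac1{|K|}\sum_{a,b\in K}\|y_a-y_b\|_1\le2\sum_{\text{edges }\{a,b\}}\|y_a-y_b\|_1.$$
Moreover,
$$z_{uv}\|y_u-\bar y\|_1\le\operatorname{value}(u;K_u)+\rho\sum_{a\in K_u}\|y_a-\bar y\|_1.$$
So $\sum_{u\in K}z_{uv}\|y_u-\bar y\|_1$ is at most the total value of (b) plus four times that of (a).

Next, $Z_K\|\bar y-y_{h_K}\|_1$ is at most the value of (c). The sum $\sum_iZ_{K^i}\|y_{h_i}-y_v\|_1$ is at most the total value of (d). By the triangle inequality, $\sum z_{uv}\|y_u-y_v\|_1$ is at most four times the total value of all sweeps.

Multiplying every rate by a constant multiplies the values by that constant and leaves the bound $O(k)$ intact. For a large enough constant, we obtain
$$\sum_{\{u,v\}}z_{uv}\|y_u-y_v\|_1\le k.$$

*Rounding, as in [21].* Draw independent pairs $(a,s)$, with $a$ uniform among the colors present and $s$ uniform in $(0,1)$. Give $v$ the color of the first pair with $s<y_v(a)$. This coloring is visited. It splits $\{u,v\}$ with probability at most
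$$\frac{\|y_u-y_v\|_1}{\sum_a\max\{y_u(a),y_v(a)\}}\le\|y_u-y_v\|_1.$$
Hence some outcome has $z(\partial c)\le k$. $\square$

From now on, fix $M=10^5$.

**Lemma 3 (Coarsening).** *For every weight $w$, with $W=\|w\|$, there are a graph $F$ on $V$ and a map $\pi:V\to V$ with $\pi\circ\pi=\pi$ such that:*

1. *the edges of $F$ have total length $O(W)$, and each component of $F$ and each fiber of $\pi$ has at most $3M$ nodes;*
2. *$\sum_{\{u,v\}}w_{uv}\,d(\pi(u),\pi(v))\le MW/2$;*
3. *each component of $F$ is either a fiber of $\pi$ with at least $M$ nodes, called full, or contains a nonempty set $Y$ with $w(\partial Y)<1$.*

*Proof.* Suppose first that $|V|\ge M$. Let $r(v)$ be the least radius of a closed ball around $v$ with at least $M$ nodes. The function $r$ is positive and $1$-Lipschitz. The open ball of radius $r(v)$ around $v$ has fewer than $M$ nodes.

*Cells.* We use a variable-radius version of the partition in [19]. Choose a uniformly random order of $V$ and an independent uniform $s\in(0,1/2)$. Assign each $v$ to the first node $a$ with $d(v,a)<s\,r(v)$. The nodes assigned to the same $a$ form a *cell*.

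If $v$ is assigned to $a$, then $d(v,a)<r(v)/2<r(a)<3r(v)/2$. So each cell has fewer than $M$ nodes, and any two nodes $u,v$ of a cell satisfy
$$r(u)\le3r(v),\qquad d(u,v)\le2r(v). \tag{6}$$

Fix any pair $u,v$, and put $r_0=\min\{r(u),r(v)\}$. For each node $a$, let $s_a\le s'_a$ be the two numbers $d(u,a)/r(u)$ and $d(v,a)/r(v)$. Fewer than $2M$ nodes have $s_a<1/2$. For these nodes, the Lipschitz property gives $s'_a-s_a\le3d(u,v)/(2r_0)$. List them by increasing $s_a$.

The pair is separated only if the first node eligible for either end is eligible for just one. For the $j$th listed node $a$ to play this role, we need $s_a<s\le s'_a$, and $a$ must precede the $j-1$ earlier nodes of the list in the random order. The separation probability is thus at most $3H\,d(u,v)/r_0$, where $H=\sum_{j\le2M}1/j<13$.

Since $r(u)+r(v)\le2r_0+d(u,v)$, we can fix a partition with
$$\sum_{\{u,v\}\text{ separated}}w_{uv}\big(r(u)+r(v)\big)\le7HW. \tag{7}$$

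Call a cell $P$ *loose* if $w(\partial P)<1/2$, and *firm* otherwise. For a firm cell, (6) gives
$$\sum_{v\in P}r(v)\le6M\sum_{u\in P,\,v\notin P}w_{uv}r(u).$$
Together with (7), this yields
$$\sum_{v\text{ in a firm cell}}r(v)=O(W). \tag{8}$$

*Centers.* Scan the nodes by increasing $r$. Make $v$ a center if its distance from every earlier center exceeds $10r(v)$. Distinct centers $o,o'$ then satisfy $d(o,o')>10\max\{r(o),r(o')\}$. Every node $v$ has a center $o(v)$ with $r(o(v))\le r(v)$ and $d(v,o(v))\le10r(v)$.

Let $B_o$ be the closed ball of radius $r(o)$ around a center $o$. By (6), a cell meeting $B_o$ lies within $5r(o)$ of $o$, so it meets no other such ball. Assign a firm cell to $o$ if it meets $B_o$. If it meets no ball, assign it to $o(v_0)$ for one of its nodes $v_0$.

Every node $v$ of a cell assigned to $o$ satisfies
$$r(o)\le4r(v),\qquad d(v,o)\le32r(v). \tag{9}$$
In the second case this follows from (6). In the first case, take $v_0$ in both the cell and $B_o$. Either $o(v_0)=o$, or
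$$10r(o)<d(o,o(v_0))\le r(o)+10r(v_0).$$
Either way $r(o)\le10r(v_0)/9$, and (6) again gives (9).

*Construction of $F$ and $\pi$.* Inside each loose cell, put into $F$ all pairs of weight at least $1/(2M^2)$. These have total length at most $2M^2W$. The omitted pairs inside one cell weigh less than $1/2$ in total. So each resulting connected piece $Y$ has $w(\partial Y)<1$.

Now consider the firm cells assigned to a center $o$.

- Suppose they contain at least $M$ nodes. Combine whole cells greedily into groups of between $M$ and $3M$ nodes. Let the *leader* of a group be its node nearest to $o$. Join the other members to the leader in $F$, and let $\pi$ map the group to its leader. By (9), each member $v$ is within $64r(v)$ of the leader. These groups are the full components.
- Suppose they contain fewer than $M$ nodes. Then $B_o$ contains a node of a loose cell. Join all the assigned nodes to that node in $F$. By (9), the edge from $v$ has length at most $36r(v)$.

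Let $\pi$ map each cell outside the full groups to one of its own nodes.

A loose cell meets at most one ball, so each component that is not full has fewer than $2M$ nodes. Together with (8), this proves claims 1 and 3. The map $\pi$ is constant on cells and moves each $v$ by at most $64r(v)$. By (7), the sum in claim 2 is at most $(1+448H)W\le MW/2$.

If $|V|<M$, treat $V$ as a single loose cell. $\square$

For $B\ge1$, call a set $A\subseteq V$ *$(w,B)$-expanding* if
$$|Y\cap A|\le w(\partial Y)+B|Y\setminus A|\qquad\text{for all }Y\subseteq V.$$

The next lemma is the recursive core of the construction. Its bound does not count exits.

**Lemma 4 (Draining).** *For every weight $w$ there is a schedule $\mathrm{Dr}(w)$ of cost $O(\|w\|)$ with the following property. For every $B\ge1$, every $(w,B)$-expanding set $A$, and every history of sets $S_0,\dots,S_T$,*
$$|S_T|\le3B\kappa,\qquad\text{where}\quad\kappa=|S_0\setminus A|+\#\{\text{entries}\}+\#\{\text{split steps}\}.$$

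*Proof.* We use induction on $|V|$. Take $F$ and $\pi$ from Lemma 3, and put $U=\pi(V)$. For distinct $a,b\in U$, let $w'_{ab}$ be $1/M$ times the total weight between their fibers. Then $\|w'\|\le\|w\|/2$.

A *pass* runs through all edges of $F$, $3M$ times over. Define $\mathrm{Dr}(w)$ as the concatenation
$$\text{pass},\qquad \mathrm{Dr}(w')\text{ on }U,\qquad\text{pass},\qquad \mathrm{Sm}(340M^2w).$$
Omit the recursive part if $F$ has no full component. Otherwise $|U|<|V|$, so it is defined. The three other parts cost at most $C_0\|w\|$ for an absolute constant $C_0$. By induction, the whole schedule costs at most $2C_0\|w\|$.

Let $S^1,S^2,S^3$ be the sets at the ends of the first three parts. Call a component of $F$ *spoiled* if it contains a node of $S_0\setminus A$, a node that ever enters, or a split step of either pass. At most $\kappa$ components are spoiled.

In an unspoiled component, a node outside the set stays outside, and any node it meets during a pass must also be outside. So if such a component meets the set after a pass, it was contained in the set before that pass.

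In particular, an unspoiled component meeting $S^1$ lies in $S_0$, and hence in $A$. It must be full, because every nonempty $Y\subseteq A$ has $w(\partial Y)\ge|Y|\ge1$.

Let $A'\subseteq U$ be the set of leaders of the full components contained in $A$. We have just shown that $|(S^1\cap U)\setminus A'|\le3M\kappa$. For $Y'\subseteq U$ and $Y=\pi^{-1}(Y')$,
$$M|Y'\cap A'|\le|Y\cap A|\le Mw'(\partial Y')+3MB|Y'\setminus A'|.$$
Thus $A'$ is $(w',3B)$-expanding. If the recursive part is present, induction gives
$$|S^2\cap U|\le9B(3M+1)\kappa.$$

An unspoiled component meeting $S^3$ lies in $S^2$. It has no entries, so it also lies in $S^1$. It is therefore full, and its leader is in $S^2\cap U$. Whether or not the recursive part is present, it follows that
$$|S^3|\le3M\big(\kappa+9B(3M+1)\kappa\big)\le111M^2B\kappa.$$

The last part improves this constant, which closes the induction. During that part, at most $|S^3|+\kappa$ nodes ever belong to the set, and there are at most $|S^3|+\kappa$ exits. So it has at most $|S^3|+2\kappa$ defects. Lemma 2(2) gives a set $Y$ with
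$$340M^2\,w(\partial Y)\le3|S^3|+4\kappa,$$
and hence $w(\partial Y)\le B\kappa$.

Each node of $Y\setminus A$ lies in $S_0\setminus A$ or has entered, so $|Y\setminus A|\le\kappa$. Since $A$ is expanding, $|Y\cap A|\le2B\kappa$. All but at most $\kappa$ nodes of $S_T$ lie in $A$ and in every $S_t$, and therefore in $Y\cap A$. Hence $|S_T|\le2B\kappa+\kappa\le3B\kappa$. $\square$

### B. Proof of Theorem 1

An execution is a flow on the space-time graph. The edge from $(v,t)$ to $(v,t+1)$ carries $x_v(t)$, and the edge of step $t$ carries $\omega_t$. The amount $\beta_v$ enters at $(v,0)$, and $\beta_v^\sharp$ leaves at $(v,T)$. The update equations are exactly flow conservation. Conversely, every flow with these inputs arises from a unique $\gamma$.

Delete the tapped edges and color each vertex by its connected component. This history has at most $|J|$ defects. Conservation on a component expresses its input sum through outputs and tapped values, which proves claim 1.

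Suppose $\beta$ and $\beta'$ have the same class sums. Route the differences $\beta'_v-\beta_v$ along spanning trees of the components. The resulting flow vanishes on all tapped edges and all outputs. Adding it maps executions on $\beta$ bijectively to executions on $\beta'$ with the same view, and it translates $\gamma$ by a fixed vector.

Translation preserves the uniform distribution. Over $\mathbb R$, each coordinate of the translation has absolute value at most $\|\beta-\beta'\|_1/2$. The Laplace density therefore changes by a factor of at most $\exp(T\|\beta-\beta'\|_1/(2\sigma))$. $\square$

### C. Proof of Theorem 2

Tap the $z(\partial c)$ packets between different classes of $c$. Consider two executions, with inputs $\beta$ and $\beta'$, that agree on these packets and on the announcements. For a class $S$ of $c$, form a third execution from the inputs and seeds of the first on $S$, and those of the second elsewhere.

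By induction on the messages, each node sends what it sent in the execution from which its data came. The announcements are thus unchanged, so $\beta(S)+\beta'(V\setminus S)=\beta'(V)$. Hence $\beta(S)=\beta'(S)$, and the class sums of $c$ are determined.

Tapping the inputs of the nodes where $c$ and $c_0$ differ converts these into the class sums of $c_0$. $\square$

### D. Proof of Theorem 3

We first allow steps between arbitrary pairs. Concatenate the three schedules
$$\Sigma_1=\mathrm{Sm}(z),\qquad\Sigma_2=\mathrm{Dr}(2z_1),\qquad\Sigma_3=\mathrm{Sm}\big(40(z+z_2)\big),$$
where $z_i$ counts the steps of $\Sigma_i$ on each pair. The total cost is $O(\|z\|)$.

Take a history with $k$ defects. Call a node a *mover* if it changes at least once, and put $\xi=k-\#\{\text{movers}\}$. Then $\xi$ counts the split steps together with the changes that are not a node's first. It equally counts the split steps together with the changes that are not a node's last.

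For a visited coloring $c$, let $s(c)$ be the number of movers with $c(v)=c_0(v)$. Then $\operatorname{dist}(c,c_0)=k-\xi-s(c)$, so (1) becomes
$$z(\partial c)\le\xi+s(c). \tag{10}$$

*Step 1: a late coloring.* Let $\ell$ be the number of nodes whose first change occurs during $\Sigma_3$, and put $\mu=(\ell+\xi)/40$. There are at most $\ell+\xi$ defects during $\Sigma_3$. Lemma 2 gives a coloring $c^*$, visited during $\Sigma_3$, with
$$(z+z_2)(\partial c^*)\le\mu.$$
If $\mu\le\xi+s(c^*)$, then $c^*$ satisfies (10). We therefore assume that
$$\xi+s(c^*)<\mu. \tag{11}$$

*Step 2: a large set with a small boundary.* During $\Sigma_2$, let $S_t=\{v:c_t(v)\ne c^*(v)\}$. Write $S$ and $S'$ for the first and last of these sets. The $\ell$ late movers still have their initial colors at the end of $\Sigma_2$, so
$$|S'|\ge\ell-s(c^*)>39\mu.$$

An entry into $S_t$ is never a node's last change, since that node later has color $c^*(v)$. A step split by $S_t$ is split by $c_t$ or by $c^*$. The entries and split steps of $(S_t)$ therefore number at most $\xi+z_2(\partial c^*)<2\mu$.

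Choose $Y\subseteq V$ to maximize
$$|Y\cap S|-2|Y\setminus S|-2z_1(\partial Y),$$
and put $h=|Y\cap S|$ and $A=S\setminus Y$. Comparison with the empty set gives
$$|Y\setminus S|+z_1(\partial Y)\le h/2. \tag{12}$$
For any $Y'$, comparison with $Y\cup Y'$, together with subadditivity of cuts, gives
$$|Y'\cap A|\le2|Y'\setminus A|+2z_1(\partial Y').$$

So $A$ is $(2z_1,2)$-expanding, and $|S\setminus A|=h$. Lemma 4 yields $39\mu<|S'|\le6(h+2\mu)$. Hence
$$h>4\mu. \tag{13}$$

*Step 3: restoring early colors on $Y$.* Modify the history on $\Sigma_1$ by giving all nodes outside $Y$ one new color at all times. Every node of $Y\cap S$ changes after $\Sigma_1$, so none of its changes during $\Sigma_1$ is its last. Every node of $Y\setminus S$ has at most one last change. By (12), the modified history has at most
$$\xi+|Y\setminus S|+z_1(\partial Y)\le\xi+h/2$$
defects. Lemma 2 gives a coloring $c^\circ$, visited by the modified history, with $z(\partial c^\circ)\le\xi+h/2$.

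Let $c=c^\circ$ on $Y$ and $c=c^*$ elsewhere. This coloring is visited by the original history. Every pair that it splits is split by $c^\circ$ or by $c^*$.

All $h$ nodes of $Y\cap S$ are movers, and at most $\xi$ of them change during $\Sigma_1$. The others have $c(v)=c_0(v)$, so $s(c)\ge h-\xi$. By (11) and (13),
$$z(\partial c)\le\xi+h/2+\mu<h\le\xi+s(c).$$
This proves (10).

*Step 4: using only links of $G$.* Replace each step $\{u,v\}$ by a block of steps along a shortest path $u=p_0,\dots,p_l=v$. Use each of the links $p_0p_1,\dots,p_{l-2}p_{l-1}$ twice in a row. Then use $p_{l-1}p_l$ once, and repeat the doubled links in reverse order. The block costs at most $4d(u,v)$.

Place a pebble on each node. Between the two steps of a doubled link, exchange the pebbles at its ends. The pebbles of $u$ and $v$ then meet at the single step, and all pebbles are home at the end of the block.

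Take a history of the new schedule with $k$ defects, and give each pebble the color of its current position. A doubled link forms a $4$-cycle in the space-time graph, and its two pebbles move along the diagonals. If either pebble changes color, this cycle contains at least two defects. These cycles are edge-disjoint, and every other pebble move follows its own edge outside them.

The pebble colors at time zero and at the single steps therefore form a history of the original schedule, with the same $c_0$ and at most $k$ defects. So the new schedule also covers $z$.

Finally, the pattern of a protocol of cost $W$ satisfies $\|z\|\le W$. $\square$

### E. Proof of Theorem 4

Suppose the pattern of a protocol has $k=z(\partial S)<\min\{|S|,n-|S|,\tau\}$ for some $S$. By Theorem 2, these $k$ packets reveal $\beta(S)$. Removing at most $k$ nodes leaves nodes on both sides of $S$, so the protocol is not $\tau$-lossless. This proves both lower bounds.

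Now let $z$ attain $\Lambda_\tau(G)$, and take a covering schedule from Theorem 3. For $k<\tau$ taps, let $c_0$ be as in Theorem 1 and let $c$ satisfy (1). Every class $S$ of $c$ has $z(\partial S)\le k<\tau$. The constraints on $z$ then give $z(\partial S)\ge\min\{|S|,n-|S|\}$.

If all classes had at most $n/2$ nodes, summing would give $n\le2z(\partial c)\le2k<n$. So some class $S$ has more than $n/2$ nodes, and $n-|S|\le z(\partial c)$. Put
$$X=(V\setminus S)\cup\{v:c(v)\ne c_0(v)\}.$$
Then $|X|\le k$, and $V\setminus X$ lies in one class of $c_0$. Theorem 1 gives the stated guarantee.

Finally, run gossip with exactly $z_e$ steps on each link $e$, in any order, and allow taps only on inputs and packets. The components of the multigraph of untapped packets define a coloring $c$ that agrees with $c_0$ outside the tapped inputs. It satisfies (1), so the same argument applies. This is a $\tau$-lossless summation protocol of cost $\Lambda_\tau(G)$. $\square$

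## References

[1] Y. Liu, J. Wu, I. R. Manchester and G. Shi, "Dynamical privacy in distributed computing, Part I: Privacy loss and PPSC mechanism," arXiv:1902.06966.

[2] Y. Liu, J. Wu, I. R. Manchester and G. Shi, "Dynamical privacy in distributed computing, Part II: PPSC gossip algorithms," arXiv:1808.00120.

[3] L. Wang, Y. Liu, I. R. Manchester and G. Shi, "Differentially private distributed computation via public-private communication networks," arXiv:2101.01376.

[4] S. Boyd, A. Ghosh, B. Prabhakar and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, 52, 2006.

[5] Z. Huang, S. Mitra and G. Dullerud, "Differentially private iterative synchronous consensus," *WPES*, 2012.

[6] Y. Mo and R. M. Murray, "Privacy preserving average consensus," *IEEE Trans. Autom. Control*, 62, 2017.

[7] N. Gupta, J. Katz and N. Chopra, "Information-theoretic privacy in distributed average consensus," arXiv:1809.01794.

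[8] B. Chor and E. Kushilevitz, "A communication-privacy tradeoff for modular addition," *Inf. Process. Lett.*, 45, 1993.

[9] R. A. Chou, J. Kliewer and A. Yener, "Private sum computation: Trade-offs between communication, randomness, and privacy," arXiv:2602.06238.

[10] H. Sun, "The capacity of interactive secure summation," arXiv:2610.29954.

[11] Y. Ishai, A. Sahai and D. Wagner, "Private circuits: Securing hardware against probing attacks," *CRYPTO*, 2003.

[12] Y. Ishai and Y. Song, "Leakage-tolerant circuits," IACR ePrint 2024/332.

[13] A. Battistello, J.-S. Coron, E. Prouff and R. Zeitoun, "Horizontal side-channel attacks and countermeasures on the ISW masking scheme," *CHES*, 2016.

[14] M. Andrychowicz, S. Dziembowski and S. Faust, "Circuit compilers with $O(1/\log(n))$ leakage rate," *EUROCRYPT*, 2016.

[15] S. Dziembowski, S. Faust and K. Żebrowski, "Simple refreshing in the noisy leakage model," *ASIACRYPT*, 2019.

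[16] N. Pippenger, "Superconcentrators," *SIAM J. Comput.*, 6, 1977.

[17] R. Kyng, K. Luh and Z. Song, "Four deviations suffice for rank 1 matrices," arXiv:1901.06731.

[18] L. C. Lau and H. Zhou, "A spectral approach to network design," *STOC*, 2020.

[19] G. Calinescu, H. Karloff and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM J. Comput.*, 34, 2005.

[20] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM J. Comput.*, 32, 2003.

[21] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, 49, 2002.

[22] S. Hoory, N. Linial and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, 43, 2006.

[23] B. Bollobás and I. Leader, "Edge-isoperimetric inequalities in the grid," *Combinatorica*, 11, 1991.
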